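# Budgeted marginal effects: optimal exclusion bounds for global sensitivity analysis at polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** With dependent inputs, Shapley effects can give a large share of the output variance to an input that the model ignores. The proportional marginal effects (PME) were introduced to correct this, but their guarantee covers only inputs whose effect is exactly zero, and their computation uses exponentially many Sobol' indices. This paper constructs a random order allocation, the "budgeted marginal effects" (BME), which has neither limitation. Consider $d$ inputs with a Gaussian copula, or a strongly log-concave law, of condition number $\kappa$. For any square-integrable model and any $\gamma\in(0,1)$, every group of inputs receives at most $(1+\gamma)\kappa$ times its total Sobol' index, and every input receives at least $(1-\gamma)/d$ times its own. The constants $\kappa$ and $1/d$ are optimal. Under a fourth moment bound, the BME can be estimated with polynomially many model evaluations. A version for single inputs holds for arbitrary input laws. In contrast, a linear model with 25 inputs is exhibited in which an input with total index below $10^{-12}$ has a PME above 63%.

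## 1. Introduction

Variance-based global sensitivity analysis (GSA) divides the variance of an output $G(X)$ among the inputs $X=(X_1,\dots,X_d)$. The shares serve to rank the inputs and to decide which of them can be discarded. The error made by discarding a group $X_A$ is its total Sobol' index

$$v(A)=S^T_A=\frac{\mathbb E[\mathbb V(G(X)\mid X_{\bar A})]}{\mathbb V(G(X))}.$$

Write $v_i=v(\{i\})$. For independent inputs, the Shapley effects split each ANOVA term equally among its variables [18]. Consequently,

$$\mathrm{Sh}_i\ge v_i/d,\qquad \sum_{i\in A}\mathrm{Sh}_i\le v(A).\tag{1}$$

An input that the model needs is therefore visible, and a nearly useless group cannot look important.

Shapley effects remain well defined under dependence [19], but the second inequality is lost. An exogenous input can receive a large share through correlation alone [14], a phenomenon called "Shapley's joke". In linear regression, this led to the exclusion criterion and to the proportional marginal variance decomposition [9, 10]. Herin, Il Idrissi, Chabridon and Iooss [11] extended that approach to general models with the PME, and proved that exogenous inputs receive zero.

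Two problems remain. First, negligible inputs are rarely exactly exogenous, so a quantitative bound such as (1) is needed. Second, the PME are computed from $2^d-1$ indices. Cho and Joseph [7] select $q$ active inputs beforehand, which leaves $2^q$ submodels. Proportional Shapley values can be approximated by sampling orders [12], but Section 4 shows that neither they nor the PME obey a dimension-free upper bound.

The present paper solves both problems within the class of random order allocations, to which all these indices belong. For Gaussian copulas and strongly log-concave inputs of condition number $\kappa$, the proposed indices satisfy

$$\mathrm{BME}_i\ge(1-\gamma)\,v_i/d,\qquad \sum_{i\in A}\mathrm{BME}_i\le(1+\gamma)\,\kappa\,v(A)\tag{2}$$

for every model and all $2^d$ groups. There is no additive error in (2), and yet the indices can be estimated at polynomial cost. Table 1 summarizes the comparison.

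| Allocation | Worst ratio of a share to $v_i$ | Computation |
|---|---|---|
| Shapley effects | infinite | sampling of orders |
| PME | at least exponential in $d$ | $2^d-1$ indices |
| Proportional Shapley values | at least of order $d$ | sampling of orders |
| **BME** | at most $(1+\gamma)\kappa$ | polynomial cost |

*Table 1. Random order allocations for Gaussian inputs with a fixed condition number $\kappa>1$.*

Several earlier ideas are used. Ascolani, Lavenant and Zanella [1] proved $1\le\kappa\sum_i v_i$ for log-concave inputs by triangular transport, and Proposition 1(b) develops an infinitesimal form of their argument. The Gaussian decomposition in Proposition 1(c) is of the kind used in [3]. Proposition 2 is a polyhedral form of the sandwich theorem of Lewis and Ralph [17], and is related to Weber's theorem on the core [20]. The algorithm uses Blackwell's approachability argument [4], applied to allocations by Lehrer [16], and randomized rounding as in [13]. The main new step is a way of cutting orders across scales, which turns additive guarantees into multiplicative ones while keeping the allocation stable.

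Section 2 sets out the requirements and assumptions. Section 3 defines the BME and states the main result. Section 4 treats analytical cases, including the optimality of the constants. Section 5 concerns estimation, and Section 6 discusses what remains open. Proofs are gathered in the Appendix.

Throughout, $D=\{1,\dots,d\}$ and $\bar A=D\setminus A$. For a vector $x$, $x(A)=\sum_{i\in A}x_i$, and $x^+$ is its coordinatewise positive part. Models belong to $L^2(P_X)$ and are normalized to mean zero and variance one. Thus $v$ is nondecreasing, $v(\emptyset)=0$ and $v(D)=1$.

## 2. Quantitative exclusion for variance allocations

This section recalls random order allocations, formalizes the bounds being sought, and introduces two assumptions on the dependence.

### 2.1. Random order allocations

For an order $\pi$ of $D$, let $P_i^\pi$ be the set of inputs preceding $i$. The initial segments of $\pi$ are called its prefixes. Its marginal vector is

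$$m_i^\pi=v(P_i^\pi\cup\{i\})-v(P_i^\pi).$$

A *random order allocation* is a vector $\phi=\mathbb E[m^\pi]$ for some random order $\pi$, whose law may depend on the model [20]. It is nonnegative and sums to one. The uniform law gives the Shapley effects. When all $v_i$ are positive, the PME correspond to probabilities proportional to $\prod_C v(C)^{-1}$, the product running over the nonempty prefixes [11].

Each $m^\pi$ comes from an orthogonal decomposition of $G$. In particular, an independent block of inputs acting additively receives exactly its own variance. Rescaling the total indices to sum to one loses this property. For independent random signs and a model proportional to $X_1+(d-1)^{-1/2}X_2\cdots X_d$, rescaling gives half of the variance to a group whose total index is $1/d$.

### 2.2. Exclusion and inclusion

**Definition 1.** An allocation $\phi$ has:

- *$c$-inclusion* if $\phi_i\ge c\,v_i$ for all $i$;
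- *$K$-exclusion* if $\phi_i\le Kv_i$ for all $i$;
- *group $K$-exclusion* if $\phi(A)\le Kv(A)$ for all $A\subseteq D$.

With $c>0$ and $K<\infty$, the first two properties imply that $\phi_i=0$ exactly when $v_i=0$. They therefore contain the detection of exogenous inputs.

### 2.3. Assumptions on the dependence

Fix $\kappa\ge1$. The first assumption is a conditional Efron–Stein inequality for the model at hand:

$$v(A)\le\kappa\sum_{i\in A}v_i\quad\text{for all }A\subseteq D.\tag{ES}$$

It holds with $\kappa=1$ for independent inputs. For any input law, it holds with some finite $\kappa$ if and only if the inputs that can be discarded one at a time can be discarded together, that is, $v(\{i:v_i=0\})=0$. The best constant is an inverse submodularity ratio in the sense of [8].

The second assumption concerns only the input law.

**(LC)** After an invertible transformation of each coordinate, $X$ has a density $e^{-V}$ on $\mathbb R^d$, with $V\in C^2$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$.

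Such transformations leave $v$ unchanged, and are assumed to have been applied. Assumption (LC) covers every law with continuous marginals and a Gaussian copula whose correlation matrix has condition number at most $\kappa$.

## 3. From budgets to budgeted marginal effects

Each order is first given a budget that pays for all of its prefixes. Orders are then mixed so that, on average, each input stays within its own budget.

### 3.1. Budgets

**Definition 2.** A *budget* is a family of numbers $0\le b(i,C)\le v_i$, indexed by $C\subseteq D\setminus\{i\}$, such that the vectors $b_i^\sigma=b(i,P_i^\sigma)$ satisfy

$$v(C)\le\kappa\,b^\sigma(C)\quad\text{for every order }\sigma\text{ and every prefix }C\text{ of }\sigma.\tag{3}$$

It is a *group budget* if, in addition, $b^\sigma(A)\le v(A)$ for every $\sigma$ and every $A\subseteq D$.

**Proposition 1 (Three budgets).**

(a) *Under (ES), $b(i,C)=v_i$ is a budget.*

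(b) *Under (LC), put $\delta_i\xi=\xi\,\partial_iV-\partial_i\xi$ and $N_i(\xi)=\mathbb E[\kappa\xi^2+(\partial_i\xi)^2]$. For every model,*

$$b(i,C)=\sup_{\xi\in C_c^\infty(\mathbb R^{\bar C})}\big\{2\,\mathbb E[G\,\delta_i\xi]-N_i(\xi)\big\}$$

*is a group budget.*

(c) *Let $X\sim\mathcal N(0,\Sigma)$ with $\lambda\,\mathrm{Id}\preceq\Sigma\preceq\kappa\lambda\,\mathrm{Id}$. Write $X=W+\sqrt\lambda\,Z$, with $Z$ standard Gaussian and $W$ an independent Gaussian vector. Put $u(A)=\mathbb E[\mathbb V(G\mid X_{\bar A},W)]$. For every model, $u\le v\le\kappa u$, and $b(i,C)=u(C\cup\{i\})-u(C)$ is a group budget.*

In particular, (LC) implies (ES) for every model. No smoothness of $G$ is required.

### 3.2. A sandwich property

For a set function $w$ with $w(\emptyset)=0$ and a vector $r\ge0$, let

$$\widehat w(r)=\int_0^\infty w(\{i:r_i>t\})\,dt$$

be its Lovász extension. Denote its marginal vectors by $m^\pi(w)$.

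**Lemma 1.** *Let $r,s\ge0$ and let $U$ be uniform on $[0,1]$. Let $\pi$ sort $Ur+(1-U)s$ decreasingly, with a fixed rule for ties. Then*

$$\mathbb E[(r-s)\cdot m^\pi(w)]=\widehat w(r)-\widehat w(s).$$

**Proposition 2.** *Let $(b^\sigma)$ be any vectors satisfying (3), and let $q$ satisfy $q(A)\le v(A)$ for all $A$. There are a random order allocation $\phi$ and a convex combination $\bar b$ of the $b^\sigma$ such that $q\le\phi\le\kappa\bar b$.*

Under (LC), the choice $q_i=v_i/d$ gives an allocation satisfying (2) with $\gamma=0$. For a Gaussian linear model $G=\sum_i a_iX_i$, the choice $q_i=b_i^\sigma=\lambda_{\min}(\Sigma)a_i^2$ gives

$$\lambda_{\min}(\Sigma)\,a_i^2\le\phi_i\le\lambda_{\max}(\Sigma)\,a_i^2.$$

Proposition 2 does not yet provide a sensitivity index. One solution must be selected, and the selection must be stable although the constraints involve arbitrarily small values of $v$.

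### 3.3. Budgeted marginal effects and their bounds

The order is built from its end, one scale at a time. Fix a budget and $\gamma\in(0,1)$, and set

$$g=\frac\gamma5,\quad K=(1+g)\kappa,\quad \alpha=\frac g{10\kappa},\quad \tau=\frac{g^2\alpha}{10\kappa d},\quad \mu=\frac{g\tau}{12Kd},\quad n=\Big\lceil\frac d{\mu^2}\Big\rceil.$$

At scale $h$, a value $y$ of $v$ or $b$ is accessed only through a *reading*

$$\tilde y=\mu h\,\lfloor y/(\mu h)+U'\rfloor,$$

where $U'$ is a fresh uniform variable on $[0,1)$. Thus $|\tilde y-y|\le\mu h$.

**Algorithm 1.** Draw an input $I$ uniformly, and a uniform order for breaking ties. Start with $C=D$ and two empty lists $\pi,\sigma$. For $k=0,1,\dots$, set $h=2^{-k}$ and perform the following stage.

1. Read $v_i$ for $i\in C$. Let $T$ contain the inputs $i\in C\setminus\{I\}$ with $\tilde v_i\le\tau h$. Add $I$ to $T$ if $I\in C$ and $\tilde v_I\le\alpha h$. Call $I$ *active* if $I\in C\setminus T$.

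2. Set $R=0\in\mathbb R^d$ and $Q=0$. Perform $n$ rounds as follows.

   (a) List $C\setminus T$ by decreasing $R^+$ as $i_1,\dots,i_p$, and put $B_l=T\cup\{i_1,\dots,i_l\}$. Let $j$ be the first maximizer over $0\le l\le p$ of
   $$Y_l=\tilde v(B_l)-K\sum_{t\le l}\tilde b(i_t,B_{t-1}).$$
   Put $B=B_j$ and $\sigma'=(i_{j+1},\dots,i_p)$.

   (b) Draw $U$ uniformly on $[0,1]$. Let $\pi'$ list $C\setminus B$ by decreasing $UR^++(1-U)Q^+\mathbf 1_{\{I\}}$.

   (c) For $i\in C\setminus B$, let $m_i$ be its marginal contribution when $B$ is followed by $\pi'$, and $b_i$ its budget when $B$ is followed by $\sigma'$. Put $e_i=m_i-Kb_i$ on $C\setminus B$, and $e_i=0$ elsewhere. Put $f=(1-g)v_I-m_I$ if $I\in C\setminus B$, and $f=0$ otherwise.

   (d) Compute $\tilde e$ and $\tilde f$ from readings. Add $\tilde e_i-6K\mu h$ to each $R_i$, and add $\tilde f-6K\mu h$ to $Q$.

3. Choose one round uniformly. Prepend its lists $\pi',\sigma'$ to $\pi,\sigma$, and replace $C$ by its set $B$.

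The inputs that never leave $C$ are placed first in both lists.

The vector $R$ records overspending, and inputs that have overspent are moved forward. The number $Q$ records the shortfall of $I$. The set $B$ is postponed to the next scale. The proof shows that $v(C)\le2^{-k}$ at stage $k$, so the lists change only finitely many times.

**Definition 3.** The *budgeted marginal effects* are $\mathrm{BME}=\mathbb E[m^\pi]$, where $\pi$ is the order produced by Algorithm 1.

This is a random order allocation, and relabeling the inputs relabels their shares.

**Theorem 1 (Optimal exclusion and inclusion).**

(a) *For any input law and any model satisfying (ES), the BME built on budget (a) have $(1-\gamma)/d$-inclusion and $(1+\gamma)\kappa$-exclusion.*

(b) *Under (LC), for every model, the BME built on budget (b) have $(1-\gamma)/d$-inclusion and group $(1+\gamma)\kappa$-exclusion. For Gaussian copulas, the same holds with budget (c).*

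In case (a), the BME depend on the model only through its total Sobol' indices. In both cases, inclusion and (ES) bound the error made by discarding a group: $v(A)\le\kappa d\,\mathrm{BME}(A)/(1-\gamma)$.

## 4. Analytical cases

The first case shows that existing allocations are far from the bounds of Theorem 1. The others show that no allocation can improve on its constants.

### 4.1. A linear model with an almost exogenous input

Let $d=p+1$, $0<\rho<1$ and $x=\sqrt{1-\rho^2}$. Let $X_1,\dots,X_p,Z$ be independent standard Gaussian variables, and set

$$S=\frac{X_1+\dots+X_p}{\sqrt p},\qquad X_d=\rho S+xZ,\qquad G=\frac{S+\beta Z}{\sqrt{1+\beta^2}},$$

where $0<\beta<x/\rho$. This model is linear in $X$, and $v_d=\beta^2/(1+\beta^2)$. The condition number $\kappa=(1+\rho)/(1-\rho)$ does not depend on $d$.

**Proposition 3.** *In this model,*

$$\mathrm{PME}_d\ge\big[(1-x)^{-2}+x^p/v_d\big]^{-1}.$$

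Taking $v_d=x^p$ gives an exponentially small total index and a PME bounded away from zero. For a concrete instance, take $d=25$, $x=0.2$ and $\beta=10^{-6}$. All pairwise correlations are at most $0.2$, $\kappa<98$, and

$$v_d<10^{-12},\qquad \mathrm{PME}_d>0.63,\qquad \mathrm{BME}_d<2\cdot10^{-10}.$$

The formulas in the proof also show that $\mathrm{Sh}_d$ stays bounded away from zero as $\beta\to0$, uniformly in $p$. If $\beta$ is chosen so that $v_d=v_1\le1/p$, all weights of the proportional Shapley values are equal. These values then coincide with the Shapley effects, and their ratio $\phi_d/v_d$ is at least of order $d$.

### 4.2. Optimality of the constants

**Proposition 4.** *The following statements hold for arbitrary allocations summing to one.*

(a) *For some model with independent Gaussian inputs, $c$-inclusion requires $c\le1/d$.*

(b) *For some linear model with Gaussian inputs satisfying (LC), $K$-exclusion requires $K\ge\kappa-(\kappa-1)/d$.*

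(c) *If the inputs are Gaussian and every linear model admits an allocation with group $K$-exclusion, then the correlation matrix has condition number at most $(2K-1)^2$.*

Thus $\kappa$ is the best dimension-free constant. Moreover, a family of Gaussian copulas admits dimension-free group exclusion for all models if and only if its condition numbers are bounded.

## 5. Estimation

As in [11, 19], the input law is known and its conditional distributions can be sampled. The cost is the number of evaluations of $G$. Let $M$ be a known bound on the kurtosis $\mathbb E[G^4]$.

### 5.1. Stability and polynomial cost

**Theorem 2.** *Consider any of the settings of Theorem 1. There are universal polynomials $p_1,p_2$ with the following properties.*

(a) *If two models in that setting, with the same input law, satisfy $\|G-G'\|_{L^2}\le\varepsilon\le1/4$, then*

$$\|\mathrm{BME}(G)-\mathrm{BME}(G')\|_1\le p_1(d,\kappa,1/\gamma)\,\varepsilon\log(1/\varepsilon).$$

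(b) *For every $\varepsilon\in(0,1)$, an estimator using at most $p_2(d,\kappa,1/\gamma,M,1/\varepsilon)$ model evaluations satisfies*

$$\mathbb E\|\widehat{\mathrm{BME}}-\mathrm{BME}\|_1\le\varepsilon.$$

*It does not need the mean or the variance of the model.*

The estimator runs logarithmically many stages of Algorithm 1 on Monte Carlo estimates. With budgets (a) and (c), the numbers of arithmetic operations and conditional draws are polynomial as well. Budget (b) also uses kernels determined by the input law, whose computation is not counted.

### 5.2. A cubic scheme with additive tolerance

The degree of $p_2$ is large. A much cheaper scheme is available if the bounds are needed only up to an additive tolerance, and any allocation meeting them is acceptable.

**Algorithm 2.** Use budget (a) or (c), a model scaled to unit variance, and $q_i=v_i/d$. Start from $r=s=0$, and repeat the following $N$ times.

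1. Let $\sigma$ sort $r$ decreasingly. Let $\pi$ sort $Ur+(1-U)s$ decreasingly, with $U$ uniform.
2. Form unbiased estimates $\hat m,\hat b,\hat q$ of $m^\pi,b^\sigma,q$. Each $v(A)$ is estimated by $\frac12(G(X)-G(X'))^2$, where $X,X'$ are conditionally independent copies given $X_{\bar A}$. For $u(A)$, condition on $W$ as well.
3. Add $(\hat m-\kappa\hat b,\ \hat q-\hat m)/(8\kappa\sqrt{MN})$ to $(r,s)$, and project onto $[0,1]^{2d}$.

Return the average $\hat\phi$ of the vectors $\hat m$.

**Proposition 5.** *Let $\phi$ and $\bar b$ be the averages of the exact vectors $m^\pi$ and $b^\sigma$ over the iterations. Algorithm 2 uses at most $6dN$ evaluations, and*

$$\mathbb E\big[\|\hat\phi-\phi\|_1+\|(\phi-\kappa\bar b)^+\|_1+\|(q-\phi)^+\|_1\big]\le36\,\kappa d\sqrt{M/N}.$$

For Gaussian copulas, $O(\kappa^2Md^3/\varepsilon^2)$ evaluations therefore give all the inequalities (2) at once, with $\gamma=0$, up to an expected additive error $\varepsilon$.

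## 6. Discussion and perspectives

The inequalities that make Shapley effects reliable for independent inputs can be recovered under dependence, without leaving the class of random order allocations and without exponential cost. In the log-concave case, the dimension-free price of dependence is exactly the condition number.

The results have three limitations. The BME depend on $\kappa$, $\gamma$ and the budget, and no axiomatic uniqueness is claimed. Theorem 2 is a complexity statement: Algorithm 2 is the version suited to implementation, and it has not been tested numerically here. Finally, estimation from a single given sample is not covered.

The main open question concerns other input laws. Group $K$-exclusion implies $1\le K\sum_Aa_Av(A)$ for all nonnegative weights with $\sum_{A\ni i}a_A\ge1$ for every $i$. It would be useful to know whether this inequality, assumed under all conditionings, always yields a group budget that can be estimated at polynomial cost.

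## Appendix. Proofs

### Proof of Proposition 1

Part (a) restates (ES).

**(b)** Let $\mathcal H_A=\{F\in L^2:\mathbb E[F\mid X_{\bar A}]=0\}$. Since $v(A)$ is the squared norm of the projection of $G$ on this space,

$$v(A)=\sup_{F\in\mathcal H_A}\{2\mathbb E[GF]-\mathbb E[F^2]\}.\tag{4}$$

The density has Gaussian tails and $\nabla V$ is Lipschitz, which justifies the integrations by parts below. For smooth bounded $\xi,\zeta$ with bounded derivatives, one has $\delta_i\xi\in\mathcal H_{\{i\}}$ and

$$\mathbb E[\delta_i\xi\,\delta_j\zeta]=\mathbb E[\xi\zeta\,\partial_{ij}V]+\mathbb E[\partial_j\xi\,\partial_i\zeta].$$

Fix $\sigma$ and $A$. For $i\in A$, let $\xi_i$ be admissible in the definition of $b(i,P_i^\sigma)$, and put $F=\sum_{i\in A}\delta_i\xi_i\in\mathcal H_A$. If $j$ precedes $i$, then $\partial_j\xi_i=0$. Hence the last term above vanishes for $i\ne j$, and the Hessian bounds give

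$$\kappa^{-1}\sum_{i\in A}N_i(\xi_i)\le\mathbb E[F^2]\le\sum_{i\in A}N_i(\xi_i).\tag{5}$$

Insert the upper bound in (4) and optimize each $\xi_i$. This gives $b^\sigma(A)\le v(A)$, and in particular $b(i,C)\le v_i$. Taking $\xi=0$ gives $b\ge0$.

Now let $A$ be a prefix of $\sigma$. The sums $F$ are then dense in $\mathcal H_A$. To see this, let $H\in\mathcal H_A$ be orthogonal to all of them, and consider the inputs $i\in A$ in order. Suppose that $H$ depends only on the coordinates outside $P_i^\sigma$. Let $p$ be their marginal density, which is positive and $C^1$. For every admissible $\xi$,

$$0=\mathbb E[H\delta_i\xi]=-\int H\,\partial_i(\xi p).$$

Approximating $\varphi/p$ in $C^1$, for any test function $\varphi$, shows that $\partial_iH=0$ in the sense of distributions. So $H$ does not depend on $x_i$ either. By induction, $H$ is a function of $X_{\bar A}$, and therefore $H=0$.

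The supremum (4) can thus be restricted to the sums $F$. The lower bound in (5) yields

$$v(A)\le\sum_{i\in A}\sup_{\xi_i}\{2\mathbb E[G\delta_i\xi_i]-N_i(\xi_i)/\kappa\}=\kappa\,b^\sigma(A).$$

**(c)** Further conditioning reduces the expected variance, so $u\le v$. Given $W$, the inputs are independent. Their conditional ANOVA decomposition gives $u(A)=\sum_{B\cap A\ne\emptyset}c_B$ with $c_B\ge0$. The vector $b^\sigma$ assigns each $c_B$ to the first element of $B$. Hence $b\ge0$ and $b^\sigma(A)\le u(A)$, with equality for prefixes.

It remains to prove $v\le\kappa u$. Given $X_{\bar A}$, the pair $(X_A,W)$ is Gaussian. The conditional covariance of $X_A$ is at most $\kappa\lambda\,\mathrm{Id}$, and it becomes $\lambda\,\mathrm{Id}$ once $W$ is also given. So $W$ explains at most a fraction $1-1/\kappa$ of the conditional variance of any linear function of $X_A$. The maximal correlation of two jointly Gaussian vectors is attained by linear functions [15, Chapter 10]. The same fraction therefore bounds the explained conditional variance of $G$, which gives $u(A)\ge v(A)/\kappa$. ∎

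### Proof of Lemma 1

If $\pi$ sorts $y\ge0$ decreasingly, then $\widehat w(y)=y\cdot m^\pi(w)$. The function $t\mapsto\widehat w(tr+(1-t)s)$ is thus continuous and piecewise affine. Outside finitely many points, its derivative is $(r-s)\cdot m^{\pi_t}(w)$, where $\pi_t$ sorts $tr+(1-t)s$. Integrate over $[0,1]$. ∎

### Proof of Proposition 2

Let $r,s\ge0$. Let $\sigma$ sort $r$ decreasingly, and take $\pi$ as in Lemma 1. The level sets of $r$ are prefixes of $\sigma$, so $\widehat v(r)\le\kappa\,r\cdot b^\sigma$. Also $\widehat v(s)\ge s\cdot q$. Therefore

$$\mathbb E\big[r\cdot(m^\pi-\kappa b^\sigma)+s\cdot(q-m^\pi)\big]\le0.\tag{6}$$

The set of all pairs $(\phi-\kappa\bar b,\ q-\phi)$ is compact and convex. If it missed the nonpositive orthant, some $(r,s)\ge0$ would have a positive inner product with each of its points. This contradicts (6). ∎

### Proof of Theorem 1

It suffices to show that, for any budget,

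$$\frac{(1-2g)v_i}d\le\mathrm{BME}_i\le K\,\mathbb E[b_i^\sigma]+\frac{4g\,v_i}d.\tag{7}$$

Indeed, $K+4g\le(1+\gamma)\kappa$. For a group budget, sum the upper bound over $A$ and use $\sum_{i\in A}v_i/d\le v(A)$.

**Step 1: the postponed set is small.** Assume $v(C)\le h$, which holds at stage $0$, and consider any round. Apply (3) to an order that begins with $T$ and continues with $i_1,\dots,i_j$. This gives

$$\sum_{t\le j}b(i_t,B_{t-1})\ge\frac{v(B)}\kappa-\sum_{i\in T}v_i.$$

Moreover $Y_j\ge Y_0\ge0$, and the reading error in $Y_j$ is at most $2Kd\mu h\le\tau h$. Hence

$$g\,v(B)\le K\sum_{i\in T}v_i+\tau h.$$

By the definition of $T$, $\sum_{i\in T}v_i\le2h(d\tau+\alpha\mathbf 1_{I\in T})$. Since $K\le2\kappa$,

$$v(B)\le\frac{\kappa h}g\,(5d\tau+4\alpha\mathbf 1_{I\in T})=\Big(\frac{g\alpha}2+\frac25\mathbf 1_{I\in T}\Big)h\le\frac h2.\tag{8}$$

By induction, $v(C)\le2^{-k}$ at stage $k$. Every input with $v_i>0$ therefore leaves $C$. Inputs with $v_i=0$ always belong to $T$ and end up first. Their budgets vanish, and by (3) so do their marginal contributions.

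If $I$ is active, then $v_I\ge(\alpha-\mu)h\ge\alpha h/2$, and (8) gives

$$v(B)\le g\,v_I<v_I.\tag{9}$$

By monotonicity, $I\notin B$ in every round of that stage. If $I$ is not active, then $f=0$ and $Q^+=0$ throughout the stage.

**Step 2: one round.** Condition on everything up to and including part (a) of the round. On $C\setminus B$, put

$$w(A)=v(B\cup A)-v(B),\qquad r=R^+,\qquad s=Q^+\mathbf 1_{\{I\}}.$$

Since $Y_l\le Y_j$ for $l>j$, every prefix $A$ of $\sigma'$ satisfies $w(A)\le\sum_{i\in A}(Kb_i+3K\mu h)$. The level sets of $r$ are such prefixes, so

$$\widehat w(r)\le K\,r\cdot b+3K\mu h\|r\|_1.$$

By (9), $\widehat w(s)\ge Q^+(1-g)v_I$ when $I$ is active. Otherwise both sides are zero. Lemma 1 now gives

$$\mathbb E[R^+\cdot e+Q^+f]=\widehat w(r)-\widehat w(s)-K\,r\cdot b+Q^+(1-g)v_I\le3K\mu h\|R^+\|_1.$$

Write $y=(R,Q)$, and let $\Delta$ be its increment in this round. Each reading error in $(e,f)$ is at most $3K\mu h$. Thus, coordinatewise,

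$$(e,f)-9K\mu h\le\Delta\le(e,f)-3K\mu h.\tag{10}$$

It follows that $\mathbb E[y^+\cdot\Delta]\le0$.

**Step 3: one stage.** Condition on everything up to and including item 1 of the stage. Since $0\le m_i,b_i\le h$, each coordinate of $\Delta$ is at most $2Kh$ in absolute value. So $\|\Delta\|_2^2\le9K^2h^2d$. Also,

$$\|(y+\Delta)^+\|_2^2\le\|y^+\|_2^2+2\,y^+\cdot\Delta+\|\Delta\|_2^2.$$

By Step 2, after $n$ rounds one has $\mathbb E\|y^+\|_2\le3Kh\sqrt{dn}\le3K\mu hn$. By the lower bound in (10), the uniformly chosen round satisfies

$$\mathbb E[e_i]\le12K\mu h=\frac{g\tau h}d,\qquad \mathbb E[f]\le\frac{g\tau h}d.\tag{11}$$

**Step 4: all stages.** The difference $m_i^\pi-Kb_i^\sigma$ is the sum over stages of the selected values of $e_i$. A stage contributes only if $i\in C\setminus T$, which forces $v_i\ge\tau h/2$. Hence

$$\mathbb E[m_i^\pi-Kb_i^\sigma]\le\frac gd\sum_{k:\ \tau2^{-k}\le2v_i}\tau2^{-k}\le\frac{4g\,v_i}d.$$

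For the lower bound, let $v_i>0$ and condition on $I=i$. This input is active at exactly one stage, where $v_i\ge\alpha h/2\ge\tau h$. By (11), $\mathbb E[m_i^\pi\mid I=i]\ge(1-2g)v_i$. The event $I=i$ has probability $1/d$, and marginal contributions are nonnegative. This proves (7). ∎

### Proof of Proposition 3

Multiply $v$ by $1+\beta^2$. A group made of $X_d$ and $j$ other inputs then has value $c_j=j/p+\beta^2$. By Gaussian conditioning, a group of $j$ inputs without $X_d$ has value

$$a_j=\Big(1-\frac{\beta\rho}x\Big)^2\frac{j/p}{1+(x^{-2}-1)j/p}\le x^{2j/p}c_j,$$

where the inequality uses the convexity of $t\mapsto x^{-2t}$.

An order in which $X_d$ follows exactly $k$ inputs has weight $w_k=\prod_{j=1}^ka_j^{-1}\prod_{j=k}^pc_j^{-1}$. There are $p!$ such orders for each $k$. The ratio formula for proportional values [11, Definition 3] expresses $\mathrm{PME}_d$ as the total weight of the orders ending with $d$, divided by the total weight of all orders. Thus $\mathrm{PME}_d=w_p/\sum_kw_k$. Now

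$$\frac{w_k}{w_p}=\frac{c_p}{c_k}\prod_{j=k+1}^p\frac{a_j}{c_j}\le\frac{c_p}{c_k}\,x^{p-k}.$$

One has $c_p/c_0=1/v_d$, and $c_p/c_k\le p/k\le p-k+1$ for $k\ge1$. Sum over $k$, using $\sum_{l\ge0}(l+1)x^l=(1-x)^{-2}$. ∎

### Proof of Proposition 4

(a) For $G=X_1\cdots X_d$ with independent standard Gaussian inputs, every $v_i$ equals one.

(b) Take $\Sigma=\mathrm{Id}+(\kappa-1)\mathbf 1\mathbf 1^\top/d$ and $G=\sum_iX_i/\sqrt{\kappa d}$. The conditional variance of $X_i$ given the other inputs is $1/(\Sigma^{-1})_{ii}=[1-(1-1/\kappa)/d]^{-1}$. Hence $\sum_iv_i=[\kappa-(\kappa-1)/d]^{-1}$, whereas $K$-exclusion requires $1\le K\sum_iv_i$.

(c) Standardize the inputs. Let $F,F'$ be unit-variance linear functions of $X_A$ and $X_{\bar A}$, with correlation $\rho\ge0$. For the model $F+F'$, the inequality $1\le K(v(A)+v(\bar A))$ implies $2+2\rho\le2K(1-\rho^2)$. So $\rho\le1-1/K$.

Changing any set of signs in $\sum_ia_iX_i$ therefore changes its variance by a factor of at most $2K-1$, in either direction. The average variance over all signs is $\|a\|_2^2$. All eigenvalues of the correlation matrix thus lie between $(2K-1)^{-1}$ and $2K-1$. ∎

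### Proof of Theorem 2

**Step 1: a coupling.** A stage needs at most $L=6dn$ readings. Let $0<\theta\le1/2$ and $k_*=\lceil\log_2(1/\theta)\rceil$. Consider a second run in which each value $y$ is replaced, before rounding, by a value $y'$ with $\mathbb E[|y'-y|\mid\text{past}]\le\theta$. After $k_*$ stages, complete its order $\pi^*$ in any way.

Use the same algorithmic random variables in both runs. As long as they agree, a given reading at scale $h$ differs with probability at most $\theta/(\mu h)$. The first disagreement therefore occurs at that scale with probability at most $L\theta/(\mu h)$.

If the runs agree before scale $h$, then $\pi$ and $\pi^*$ differ only inside a common prefix $C$ with $v(C)\le h$. In that case $\|m^{\pi^*}-m^\pi\|_1\le2h$. Summing over stages gives

$$\mathbb E\|m^{\pi^*}-m^\pi\|_1\le2\theta\,(1+Lk_*/\mu).\tag{12}$$

Each value of $v$ or $b$ is a nonnegative quadratic form in the model, bounded by its variance. Replacing $G$ by $G'$ thus changes it by at most $\theta=2\varepsilon$. It changes each marginal vector by at most $2d\theta$ in $\ell^1$. Together with (12), this proves (a).

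**Step 2: reduction to single values.** Suppose that each value of $v$ and $b$ can be estimated with mean absolute error $\theta$, at a cost polynomial in $(\kappa,M,1/\theta)$. Choose an inverse polynomial $\theta$ for which both (12) and $2d\theta$ are at most $\varepsilon/3$. Perform $N=\lceil9d/\varepsilon^2\rceil$ independent runs of $k_*$ stages with fresh estimates. Average the estimated marginal vectors of the resulting orders. Since $\|m^\pi\|_2\le1$, the sampling error in $\ell^1$ is at most $\sqrt{d/N}\le\varepsilon/3$. The total error is at most $\varepsilon$.

An unknown variance is handled by dividing by its estimate and clipping to $[0,1]$. If $\hat y$ and $\hat s$ estimate $y\in[0,1]$ and $1$, the clipped ratio has error at most $2(|\hat y-y|+|\hat s-1|)$. All the estimators use only differences of model values, so the mean is not needed.

The estimator $\frac12(G(X)-G(X'))^2$ of Algorithm 2 is unbiased and has $L^2$ norm at most $2\sqrt M$. Averaging it settles $v$, $u$, and budgets (a) and (c).

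**Step 3: budget (b).** Fix $(i,C)$, and work conditionally on $Z=X_{D\setminus(C\cup\{i\})}$. Let $e^{-\Phi}$ be the conditional density of $X_i$. Marginalization preserves a lower bound $\mathrm{Id}$ on the Hessian of the potential [5]. Thus

$$\Phi'=\mathbb E[\partial_iV\mid X_i],\qquad 1\le\Phi''=\mathbb E[\partial_{ii}V\mid X_i]-\mathbb V(\partial_iV\mid X_i)\le\kappa.\tag{13}$$

Let $\mathcal X$ be the completion of $C_c^\infty(\mathbb R)$ for the conditional norm $N_i^{1/2}$. By (5), $J\xi=\delta_i\xi$ defines a contraction from $\mathcal X$ to the conditional $L^2$ space. Let $\Pi$ be the projection on the centered functions of $X_i$. Sums of products of test functions of $x_i$ and of $z$ are dense in the direct integral of the spaces $\mathcal X$. The supremum defining $b$ can therefore be taken conditionally, which gives

$$b(i,C)=\mathbb E_Z\|J^*G\|^2=v(C\cup\{i\})-v(C)+\mathbb E_Z\langle G,(JJ^*-\Pi)G\rangle.\tag{14}$$

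The last operator is close to one of low rank. Put $J_0=\Pi J$, $J_1=J-J_0$ and $S=\mathrm{Id}-J_0^*J_0$. By (13), $J_0\xi=\Phi'\xi-\xi'$, and

$$\|J_1\xi\|^2\le\kappa\,\mathbb E[\xi^2],\qquad \|S\xi\|^2\le\langle\xi,S\xi\rangle=\mathbb E[(\kappa-\Phi'')\xi^2]\le\kappa\,\mathbb E[\xi^2].$$

Since $\Phi''\ge1$, the law $e^{-\Phi}$ is the image of the standard Gaussian law under a 1-Lipschitz map $\psi$ [6]. If $\xi\circ\psi$ is orthogonal to the polynomials of degree less than $\ell$, its Hermite expansion gives $\ell\,\mathbb E[\xi^2]\le\mathbb E[\xi'^2]$. This condition defines a subspace of codimension at most $\ell$. So $J_1$ and $S$ are each within $\sqrt{\kappa/\ell}$, in operator norm, of an operator of rank at most $\ell$.

The operator $J_0$ is bounded below. Its range is dense in that of $\Pi$, by the density argument in Proposition 1(b). Its polar decomposition $J_0=O|J_0|$ thus has $OO^*=\Pi$, and

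$$JJ^*-\Pi=J_1J^*+J_0J_1^*-OSO^*.$$

This self-adjoint operator has norm at most one and vanishes on constants. It is compact, with at most $3\ell$ eigenvalues larger than $3\sqrt{\kappa/\ell}$ in absolute value. Let $k_Z$ be the kernel of its spectral truncation to those eigenvalues. The conditional $L^2$ norm of $k_Z$ is at most $\sqrt{3\ell}$.

Draw $Z$, then four conditionally independent copies $X^1,\dots,X^4$ of $X$, and form

$$k_Z(X^1,X^2)\,\big(G(X^1)-G(X^3)\big)\big(G(X^2)-G(X^4)\big).$$

Its expectation differs from the last term of (14) by at most $3\sqrt{\kappa/\ell}$. By the conditional Hölder inequality and then Jensen's inequality, its $L^{4/3}$ norm is at most $4\sqrt{3\ell M}$.

Independent centered variables satisfy $\mathbb E|\sum_tF_t|^{4/3}\le2\sum_t\mathbb E|F_t|^{4/3}$ [2]. An average of $N$ copies therefore has mean absolute deviation $O(\sqrt{\ell M}\,N^{-1/4})$. Taking $\ell$ of order $\kappa/\theta^2$ and $N$ of order $\ell^2M^2/\theta^4$ gives error $\theta$ at polynomial cost. ∎

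### Proof of Proposition 5

Let $y_t=(r,s)$ and $H_t=(\hat m-\kappa\hat b,\ \hat q-\hat m)$ at iteration $t$, and put $\eta=(8\kappa\sqrt{MN})^{-1}$. Each iteration estimates at most $3d$ values, with two evaluations each. Each of the $2d$ coordinates of $H_t$ has $L^2$ norm at most $8\kappa\sqrt M$. By (6), $\mathbb E[y_t\cdot H_t]\le0$.

The projection is nonexpansive. Expanding $\|y_{t+1}-y\|_2^2$ and summing, as in [21], gives for every $y\in[0,1]^{2d}$

$$\sum_t(y-y_t)\cdot H_t\le\frac d\eta+\frac\eta2\sum_t\|H_t\|_2^2.$$

Maximize over $y$ and take expectations. The average $\bar H$ of the $H_t$ satisfies $\mathbb E\|\bar H^+\|_1\le16\kappa d\sqrt{M/N}$.

The estimation errors are martingale differences. Hence the expected $\ell^1$ distance between $\bar H$ and $(\phi-\kappa\bar b,\ q-\phi)$ is at most $16\kappa d\sqrt{M/N}$, and $\mathbb E\|\hat\phi-\phi\|_1\le4d\sqrt{M/N}$. Add the three bounds. ∎
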